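# Primal Convergence Properties of Semismooth Reformulations of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a regular solution, the generalized Newton method for a semismooth reformulation of a Karush-Kuhn-Tucker (KKT) system converges Q-superlinearly in the primal and dual variables together. We ask whether the primal iterates alone do so. The answer depends on the NCP function. Let $\phi$ be a regular pseudo-smooth NCP function which is concave or semialgebraic. We show that primal Q-superlinear convergence holds for all Newton sequences converging to KKT points with a second-order property if and only if $\phi(a,b)=a$ in a sector on the left of the positive $b$-axis. No constraint qualification or strict complementarity is needed. Qi's piecewise linear-rational function passes this test, and the Fischer-Burmeister function does not.

For the latter function and smooth one-variable problems with an inactive bound, the primal rate is governed by the map $t\mapsto t^2+c$, where $c$ is a second derivative of the data. For an open dense set of $c$, the rate is Q-quadratic from every nearby start. For a set of $c$ of positive measure, a Baire-generic start in a certain sector gives primal iterates which are not $m$-step Q-linearly convergent for any $m$, although almost every start there gives a Q-superlinear rate. Finally, under linear independence and a second-order condition, a step on the multipliers alone secures primal Q-superlinear convergence for every regular pseudo-smooth NCP function.

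**Mathematics Subject Classifications.** Primary: 65H10; Secondary: 90C33, 37E05.

**Key words:** generalized Newton method, Lagrangian multipliers, NCP function, primal superlinear convergence, quadratic family

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be of class $C^1$, and let $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$ be of class $C^2$. The variational inequality over $X=\{x: g(x)\le 0,\ h(x)=0\}$ asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for every $x\in X$. Write $z=(x,u,v)$ and

$$L(z)=F(x)+\sum_{i=1}^p u_i\nabla g_i(x)+\sum_{j=1}^q v_j\nabla h_j(x).$$

An NCP function is a function $\phi:\Re^2\to\Re$ which vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. For any such function, the KKT points of the problem are the zeros of

$$H(z)=\big(L(z),\ \phi(u_1,-g_1(x)),\dots,\phi(u_p,-g_p(x)),\ h(x)\big). \tag{1.1}$$

The associated merit function is $\theta=\frac12\|H\|^2$.

We work with the regular pseudo-smooth NCP functions of Qi [18, 19]. They include the Fischer-Burmeister function [9],

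$$\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2},$$

and the piecewise linear-rational function of [19],

$$\phi_Q(a,b)=\begin{cases}a& \text{if } b\ge|a|,\\ 2b-b^2/a&\text{if } a>|b|,\\ 2a+2b+b^2/a&\text{if } a<-|b|,\\ a+4b&\text{if } b\le-|a|.\end{cases}$$

Such functions are differentiable except at the origin. Let $G(z)$ be the Jacobian of $H$ given by the chain rule, where the missing gradient $\nabla\phi(0,0)$ is replaced by a value which $\nabla\phi$ takes elsewhere. We call $\bar z$ a *Newton point* of $z$ if

$$H(z)+G(z)(\bar z-z)=0. \tag{1.2}$$

We call $\{z^k\}$ a *Newton sequence* if each $z^{k+1}$ is a Newton point of $z^k$.

The local theory of (1.2) was developed for $\phi_{FB}$ by Qi and Jiang [20] and by Facchinei, Fischer and Kanzow [6]. Qi [19] extended it to all regular pseudo-smooth NCP functions. Under linear independence and a second-order condition, $\{z^k\}$ converges Q-superlinearly, and Q-quadratically if $\nabla F$, $\nabla^2g$ and $\nabla^2h$ are locally Lipschitz. This theory does not distinguish between the functions of the class.

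However, the unknown of the variational inequality is $x$, and a Q-rate for $\{z^k\}$ gives only an R-rate for $\{x^k\}$. We say that the *primal convergence is Q-superlinear* if

$$\|x^{k+1}-x^*\|\le\epsilon_k\|x^k-x^*\|\quad\text{for all large }k,\qquad \epsilon_k\to0. \tag{1.3}$$

For sequential quadratic programming (SQP), property (1.3) has been studied at length [1, 2, 13]. Fernández, Izmailov and Solodov [8] obtained it without constraint qualifications, assuming that the primal-dual sequence converges and that a second-order condition holds. Primal rates are also known for active-set Newton methods [7]. Byrd [3] and Yuan [21] showed that certain reduced Hessian methods achieve only a two-step superlinear rate. We know of no corresponding results for (1.2) with a regular pseudo-smooth NCP function.

This leaves several questions. Does the Fischer-Burmeister method satisfy (1.3), or at least a multi-step version of it? The function $\phi_Q$ was made linear on half of the plane so that the multipliers could be adjusted cheaply. Does this linearity also affect the Newton iteration itself? If so, how much of it is needed?

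In Section 2 we bound the primal error of a Newton point without any constraint qualification. Only the multipliers of the *inactive* constraints can obstruct (1.3). In Section 3 we determine exactly which concave or semialgebraic functions of the class guarantee (1.3). The function $\phi_Q$ does, and $\phi_{FB}$ does not. In Section 4 we study $\phi_{FB}$ on smooth one-variable problems and relate the primal rate to the real quadratic family. In particular, every multi-step primal Q-rate can fail when a strongly convex quartic polynomial is minimized subject to one inactive bound. In Section 5 we show how a step on the multipliers removes the difficulty. Section 6 contains some final comments.

## 2. A Primal Error Estimate

From now on, $\phi$ is a regular pseudo-smooth NCP function in the sense of [19, Definition 3.2], with partial derivatives $\phi_a$ and $\phi_b$. We use the following consequences of that definition.

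- (P1) $\phi$ is positively homogeneous, and $\nabla\phi$ is locally Lipschitz away from the origin.
- (P2) Away from the origin, $\nabla\phi\ge0$ and $\nabla\phi\ne0$. Moreover, $\phi_a(a,b)>0$ when $b>0$.
- (P3) $\nabla\phi(0,1)=(1,0)^T$ and $\nabla\phi(1,0)=(0,\alpha)^T$ with $\alpha>0$.

The letter $C$ denotes positive constants which may change from line to line.

DEFINITION 2.1 (Slope function). The slope function of $\phi$ is

$$S(s)=\frac{\phi_b(-s,1)}{\phi_a(-s,1)},\qquad s\in\Re.$$

For $\phi_Q$ we have $S=0$ on $[-1,1]$. For $\phi_{FB}$,

$$S(s)=\frac{\sqrt{1+s^2}-1}{\sqrt{1+s^2}+s}=\frac{s^2}{2}+O(|s|^3). \tag{2.1}$$

LEMMA 2.1. (i) *Near zero, $S$ is Lipschitz, $0\le S(s)\le Cs^2$, and $|S'(s)|\le C|s|$ almost everywhere. Also $\phi_a(1,b)=O(b^2)$ as $b\to0$.*

(ii) *Let $\bar z$ be a Newton point of $z$. Put $b_i=-g_i(x)$ and $\bar b_i=b_i-\nabla g_i(x)^T(\bar x-x)$. Let $(\alpha_i,\beta_i)$ be the gradient of $\phi$ used in $G(z)$ at $(u_i,b_i)$. Then*

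$$\alpha_i\bar u_i+\beta_i\bar b_i=0. \tag{2.2}$$

*In particular, $\bar u_i\bar b_i\le0$, and*

$$\bar u_i=-S(-u_i/b_i)\,\bar b_i\qquad\text{if } b_i>0. \tag{2.3}$$

*Proof.* (i) Let $f(a)=\phi(a,1)$. Euler's identity gives $\phi_b(a,1)=f(a)-af'(a)$. This function is locally Lipschitz, vanishes at zero, and has derivative $-af''(a)=O(|a|)$ almost everywhere. Since $f'$ is locally Lipschitz and $f'(0)=1$, the claims on $S$ follow. The same argument applies to $\phi_a(1,b)$.

(ii) The corresponding row of (1.2) is

$$\phi(u_i,b_i)+\alpha_i(\bar u_i-u_i)+\beta_i(\bar b_i-b_i)=0.$$

By Euler's identity, $\phi(u_i,b_i)=\alpha_iu_i+\beta_ib_i$, and this is trivially true at the origin. This gives (2.2). The rest follows from (P1) and (P2). □

At a KKT point $z^*$, let

$$I_1=\{i:u_i^*>0\},\qquad I_0=\{i:u_i^*=g_i(x^*)=0\},\qquad B=\{i:g_i(x^*)<0\},$$

and put $I=I_0\cup I_1$ and $W=\nabla_xL(z^*)$. Two conditions are used in [19]:

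- The *linear independence condition* says that the vectors $\nabla g_i(x^*)$, $i\in I$, and $\nabla h_j(x^*)$, $j=1,\dots,q$, are linearly independent.
- The *partially positive definiteness condition* says that $y^TWy>0$ for every $y\neq0$ orthogonal to all $\nabla g_i(x^*)$, $i\in I_1$, and to all $\nabla h_j(x^*)$.

We shall need less.

DEFINITION 2.2 (Primal regularity). A KKT point $z^*$ is primally regular if every solution $(y,\eta,\zeta)$ of

$$\begin{aligned}&Wy+\sum_{i\in I}\eta_i\nabla g_i(x^*)+\sum_{j=1}^q\zeta_j\nabla h_j(x^*)=0,\\ &\nabla h_j(x^*)^Ty=0\quad(j=1,\dots,q),\\ &\nabla g_i(x^*)^Ty=0\quad(i\in I_1),\qquad \eta_i\nabla g_i(x^*)^Ty\ge0\quad(i\in I_0)\end{aligned} \tag{2.4}$$

has $y=0$.

Partially positive definiteness implies primal regularity, because multiplying the first line of (2.4) by $y^T$ gives $y^TWy\le0$. When $I_0=\emptyset$, primal regularity says that the multiplier is noncritical in the sense of [13]. The gradients of the active constraints may be linearly dependent.

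THEOREM 2.1. *Let $\bar z^k$ be a Newton point of $z^k$ for each $k$. Suppose that both sequences converge to a KKT point $z^*$. Then, for large $k$,*

$$-C(u_i^k)^2\le\bar u_i^k\le0\qquad(i\in B). \tag{2.5}$$

*If $z^*$ is primally regular, then there are $\epsilon_k\to0$ such that, for large $k$,*

$$\|\bar x^k-x^*\|\le C\big(\epsilon_k\|x^k-x^*\|+\|\bar u^k_B\|\big). \tag{2.6}$$

*If, in addition, $\nabla F$, $\nabla^2g$ and $\nabla^2h$ are Lipschitz near $x^*$, one may take $\epsilon_k=\|z^k-z^*\|+\|\bar z^k-z^*\|$.*

*Proof.* For $i\in B$, both $b_i^k$ and $\bar b_i^k$ tend to $-g_i(x^*)>0$, and $u_i^k\to0$. Hence (2.5) follows from (2.3) and Lemma 2.1(i).

Put $e_k=\|x^k-x^*\|$, $y^k=\bar x^k-x^*$, $\eta^k=\bar u^k-u^*$ and $\zeta^k=\bar v^k-v^*$. Let

$$W_k=\nabla_xL(z^k),\qquad \tilde W_k=\int_0^1\nabla_xL\big(x^*+\tau(x^k-x^*),\bar u^k,\bar v^k\big)\,d\tau .$$

Both matrices tend to $W$. Define

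$$\epsilon_k=\|W_k-\tilde W_k\|+e_k,\qquad r_k=\epsilon_ke_k+\|\bar u_B^k\|.$$

Under the Lipschitz assumption, $\epsilon_k=O(\|z^k-z^*\|+\|\bar z^k-z^*\|)$. It remains to prove that $\|y^k\|\le Cr_k$ for large $k$.

Since $L$ is affine in the multipliers, the first block of (1.2) reads

$$L(x^k,\bar u^k,\bar v^k)+W_k(\bar x^k-x^k)=0.$$

Equivalently, $W_ky^k+L(x^*,\bar u^k,\bar v^k)=(W_k-\tilde W_k)(x^k-x^*)$. Subtracting $L(z^*)=0$, we obtain

$$W_ky^k+\sum_{i\in I}\eta_i^k\nabla g_i(x^*)+\sum_j\zeta_j^k\nabla h_j(x^*)=O(r_k). \tag{2.7}$$

The last block of (1.2) and Taylor's formula give

$$\nabla h_j(x^k)^Ty^k=O(e_k^2),\qquad \bar b_i^k=-\nabla g_i(x^k)^Ty^k+O(e_k^2)\quad(i\in I). \tag{2.8}$$

For $i\in I_1$, Lemma 2.1(i) gives $\alpha_i^k=O(e_k^2)$, while $\beta_i^k\to\alpha>0$. For $i\in I_0$ we have $\eta_i^k=\bar u_i^k$. Thus (2.2) yields

$$\bar b_i^k=O(e_k^2)\quad(i\in I_1),\qquad \eta_i^k\bar b_i^k\le0\quad(i\in I_0). \tag{2.9}$$

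Suppose that the desired bound fails. Then, along a subsequence, $y^k\ne0$, $r_k/\|y^k\|\to0$ and $y^k/\|y^k\|\to y\neq0$. We may also assume that the sign $\sigma_i\in\{-1,0,1\}$ of $\eta_i^k$ is constant for each $i\in I_0$.

Since $e_k^2\le r_k$, (2.8) and (2.9) show that $y$ is orthogonal to all $\nabla h_j(x^*)$ and to $\nabla g_i(x^*)$ for $i\in I_1$. They also show that $\sigma_i\nabla g_i(x^*)^Ty\ge0$ for $i\in I_0$. The cone

$$\Big\{\sum_{i\in I}\eta_i\nabla g_i(x^*)+\sum_j\zeta_j\nabla h_j(x^*):\ \eta_i\in\sigma_i\Re_+\ \text{for } i\in I_0\Big\}$$

is finitely generated, hence closed. Dividing (2.7) by $\|y^k\|$, we see that it contains $-Wy$. This gives a solution of (2.4) with $y\ne0$, a contradiction. □

The use of a closed polyhedral cone in place of a constraint qualification comes from the SQP analysis in [8, 13]. Here the linearized complementarity conditions of SQP are not available, and (2.2) takes their place.

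COROLLARY 2.1. *If a Newton sequence converges to a primally regular KKT point $z^*$, then $(x^k,u_B^k)$ converges Q-superlinearly to $(x^*,0)$.*

*Proof.* Apply (2.5) and (2.6) with $\bar z^k=z^{k+1}$. □

Whether $u_B^k$ can be omitted from this statement depends on $\phi$.

## 3. NCP Functions with Primal Superlinear Convergence

DEFINITION 3.1 (Left-linear NCP function). We say that $\phi$ is left-linear if there is $\delta>0$ such that $\phi(a,b)=a$ whenever $-\delta b\le a\le0$.

The function $\phi_Q$ is left-linear, while $\phi_{FB}$ is not. Both are semialgebraic.

LEMMA 3.1. *The function $\phi$ is left-linear if and only if $S$ vanishes on some interval $[0,\delta]$ with $\delta>0$. If $\phi$ is concave or semialgebraic and is not left-linear, then $S(s)>0$ for all small $s>0$.*

*Proof.* Let $f(a)=\phi(a,1)$. For $a<0$ we have $(f(a)/a)'=-\phi_b(a,1)/a^2$, and $f(a)/a\to1$ as $a\to0$. This proves the first claim.

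If $\phi$ is semialgebraic, then so is $S$, and its zero set is a finite union of points and intervals. If $\phi$ is concave, then $\phi_b(-s,1)$ is nondecreasing for $s\ge0$, since its derivative is $-sf''(-s)\geq0$ almost everywhere. In both cases $S$ is either identically zero or positive on some interval $(0,\delta]$. □

Our negative results use only the problem

$$n=p=1,\qquad q=0,\qquad g(x)=x-1,\qquad F(0)=0,\qquad F'(0)=1. \tag{3.1}$$

The KKT point $z^*=(0,0)$ satisfies linear independence, partially positive definiteness and strict complementarity. For $x<1$ we use the coordinates $(x,s)$, where $s=-u/(1-x)$. By (2.3), equation (1.2) becomes

$$F(x)+F'(x)(\bar x-x)+\bar u=0,\qquad \bar u=-S(s)(1-\bar x).$$

Hence, as long as $F'(x^k)>0$ and the primal iterates stay below 1,

$$s^{k+1}=S(s^k),\qquad x^{k+1}=\frac{x^kF'(x^k)-F(x^k)+s^{k+1}}{F'(x^k)+s^{k+1}}. \tag{3.2}$$

THEOREM 3.1. *Let $\phi$ be a regular pseudo-smooth NCP function which is concave or semialgebraic. The following statements are equivalent.*

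(a) *$\phi$ is left-linear.*

(b) *For every problem and every Newton sequence converging to a KKT point, $u_B^k=0$ for all large $k$.*

(c) *For every problem and every Newton sequence converging to a primally regular KKT point, the primal convergence is Q-superlinear.*

(d) *For every problem (3.1) in which $F'$ is Lipschitz and $F'\ge\frac12$, and every Newton sequence converging to $(0,0)$, the primal convergence is Q-superlinear.*

*If these statements fail, then there are a problem as in* (d) *and $\delta>0$ with the following property. From every start with $x^0\le0$ and $-\delta\le u^0<0$, the Newton sequence converges to $(0,0)$, and*

$$x^k=x^*\ \text{ for all even }k\ge2,\qquad x^k\ne x^*\ \text{ for all odd }k. \tag{3.3}$$

*Proof.* Assume (a) and let $i\in B$. By (2.5), the numbers $-u_i^k/b_i^k$ are eventually nonnegative, and they tend to zero. Lemma 3.1 and (2.3) then give $u_i^{k+1}=0$ for large $k$. This is (b). Theorem 2.1 shows that (b) implies (c), and (d) is a special case of (c).

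Now suppose that (a) fails. We construct a problem with (3.3), which also shows that (d) fails. By Lemmas 2.1 and 3.1, there is $\delta\in(0,\frac12)$ such that $0<S(s)\le s/2$ on $(0,2\delta]$. Let $w(x)=S(x/(1-x))$ and

$$F(x)=\begin{cases}x&\text{if } x\le0,\\[2pt] \displaystyle x-x\int_0^x\frac{w(y)}{y^2}\,dy&\text{if } 0<x\le\delta.\end{cases}$$

By Lemma 2.1, $w(x)=O(x^2)$, and $w'(x)=O(x)$ almost everywhere. On $(0,\delta]$ we have

$$F'(x)=1-\int_0^x\frac{w(y)}{y^2}\,dy-\frac{w(x)}x,\qquad F''(x)=-\frac{w'(x)}{x}\ \text{ a.e.}$$

Thus $F'$ is Lipschitz on $(-\infty,\delta]$ and $F'(0)=1$. Decrease $\delta$ so that $F'\ge\frac12$, and continue $F$ by its tangent line beyond $\delta$. By construction,

$$xF'(x)-F(x)=-w(x)\qquad(0<x\le\delta). \tag{3.4}$$

Take $x^0\le0$ and $-\delta\le u^0<0$. Then $s^0\in(0,\delta]$, so the iterates of $S$ starting at $s^0$ are positive and decrease to zero. If $x^k\le0$, then (3.2) gives

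$$x^{k+1}=\frac{s^{k+1}}{1+s^{k+1}}\in(0,\delta].$$

It follows that $w(x^{k+1})=S(s^{k+1})=s^{k+2}$. By (3.2) and (3.4), $x^{k+2}=0$. Induction gives (3.3) and the convergence to $(0,0)$. □

*Remark 3.1.* The implications from (a) to (b) and (c) use neither concavity nor semialgebraicity. The counterexample is the minimization of a strongly convex function with a Lipschitz second derivative. It meets all the hypotheses for Q-quadratic convergence of $\{z^k\}$ in [19].

## 4. The Fischer-Burmeister Function and the Quadratic Family

The function $F$ in Theorem 3.1 was tailored to $\phi$, and it need not be twice differentiable. We now consider problem (3.1) with an arbitrary $F$ of class $C^3$. We assume that

$$S(s)=\mu s^2+O(|s|^3),\qquad\mu>0, \tag{4.1}$$

and put

$$c=\frac{F''(0)}{2\mu},\qquad P(t)=P_c(t)=t^2+c.$$

Condition (4.1) holds whenever $\phi$ is $C^3$ near $(0,1)$ and $\phi_{aa}(0,1)<0$. For $\phi_{FB}$, (2.1) gives $c=F''(0)$.

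DEFINITION 4.1. Let $\mathcal A$ be the set of real $c$ for which the orbit of 0 under $P_c$ tends either to infinity or to an attracting cycle not containing 0. Let $\mathcal R$ be the set of $c\in(-2,\frac14)$ for which all real cycles of $P_c$ are repelling.

We quote four facts about the quadratic family; see also [4].

- (D1) The complement of $\mathcal A\cup\mathcal R$ is countable. Indeed, the orbit of 0 escapes when $c\notin[-2,\frac14]$, every attracting cycle attracts 0, and only countably many $c$ have a neutral cycle or a cycle through 0.
- (D2) $\mathcal A$ is open and dense in $\Re$. This follows from the density of hyperbolicity, proved by Graczyk and Świątek [10] and Lyubich [16].
- (D3) $\mathcal R$ has positive Lebesgue measure, by Jakobson's theorem [14].
- (D4) Let $c\in\mathcal R$ and $\beta=(1+\sqrt{1-4c})/2$. Then the points whose orbits meet 0 are dense in $[-\beta,\beta]$. This is Guckenheimer's theorem on the absence of homtervals [11].

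Only (D4) enters the proof below. The other three facts describe the size of the cases.

THEOREM 4.1. *Consider problem (3.1) with $F$ of class $C^3$. Suppose that (4.1) holds and $c\ne0$. There is a neighborhood $U$ of $z^*=(0,0)$ from which all Newton sequences converge to $z^*$, and for which the following hold.*

(i) *For almost every start in $U$, we have $|x^{k+1}|=O(|x^k|^r)$ for every $r<2$.*

(ii) *If $c\in\mathcal A$, then $|x^{k+1}|=O(|x^k|^2)$ for every start in $U$.*

(iii) *If $c\in\mathcal R$, then there is $a>0$ with the following property. For every start in a dense $G_\delta$ subset of the double sector $\Omega=\{(x,s)\in U:|cx|<a|s|\}$, we have $x^k\ne0$ for all $k$, and*

$$\limsup_{k\to\infty}\frac{|x^{k+m}|}{|x^k|}=\infty\qquad\text{for every }m\ge1. \tag{4.2}$$

The constants in (i) and (ii) may depend on the start. We first prove a lemma. Put $M=|c|+3$, $K=[-M,M]$ and $\gamma_j=2^{-\lceil j/2\rceil}$, and write $|E|$ for the Lebesgue measure of a set $E$.

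LEMMA 4.1. *Let $c\ne0$. There are a neighborhood $\mathcal N$ of $P$ in $C^2(K)$ and a constant $C_0$ with the following property. For any $T_1,\dots,T_j\in\mathcal N$ and any Borel set $E$, the set of $t\in K$ whose successive images under $T_1,\dots,T_j$ stay in $K$ and end in $E$ has measure at most $C_0|E|^{\gamma_j}$.*

*Proof.* Choose $\delta>0$ with $\delta^2+2\delta<|c|$. Choose $\mathcal N$ so that each $T\in\mathcal N$ satisfies

$$T''\ge1,\qquad |T'(t)|\ge\delta\ \text{ if }|t|\ge\delta,\qquad |T(t)|\ge\delta\ \text{ if }|t|<\delta.$$

Such a map is at most two-to-one. For $\lambda>0$, the part of $T^{-1}(E)$ where $|T'|\ge\lambda$ therefore has measure at most $2|E|/\lambda$. The set where $|T'|<\lambda$ has measure at most $2\lambda$. Minimizing over $\lambda$, we get $|T^{-1}(E)|\le4|E|^{1/2}$.

Of two consecutive points of an orbit, at least one lies outside $(-\delta,\delta)$. Hence the preimage of $E$ under two consecutive maps has measure at most

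$$\frac2\delta\cdot4|E|^{1/2}+4\Big(\frac{2|E|}{\delta}\Big)^{1/2}\le C_1|E|^{1/2}$$

for some $C_1\ge4$. Split the $j$ maps into $\lceil j/2\rceil$ consecutive groups of one or two, and apply these bounds in turn. Since $1+\frac12+\frac14+\dots=2$, the lemma holds with $C_0=C_1^2$. □

*Proof of Theorem 4.1.* Let $U=\{|x|<\rho,\ |s|<\rho\}$, where $\rho>0$ will be decreased finitely many times. By (3.2) and (4.1),

$$|x^{k+1}|\le C\big((x^k)^2+(s^k)^2\big),\qquad |s^{k+1}|\le C(s^k)^2. \tag{4.3}$$

So, for small $\rho$, every sequence starting in $U$ stays in $U$, converges to $z^*$, and satisfies

$$|s^k|\le2^{-2^k}. \tag{4.4}$$

If $s^0=0$, then all $s^k$ vanish and $|x^{k+1}|\le C|x^k|^2$. Otherwise all $s^k$ are nonzero, and we set

$$t_k=\frac{cx^k}{s^k}.$$

Write $Y(x)=xF'(x)-F(x)$. Then (3.2) becomes $t_{k+1}=T_{s^k}(t_k)$, where

$$T_s(t)=\frac{cY(st/c)/S(s)+c}{F'(st/c)+S(s)}.$$

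We have $Y(0)=Y'(0)=0$ and $Y''(x)=2\mu c+O(|x|)$. Together with (4.1), this has two consequences.

First, throughout $U$,

$$t_{k+1}=t_k^2\,(1+O(\rho))+c\,(1+O(\rho)).$$

Thus, for small $\rho$, $|t_k|\ge M$ implies $|t_{k+1}|\ge M$.

Second, on every fixed bounded interval, as $s\to0$,

$$\|T_s-P\|_{C^2}\le C|s|. \tag{4.5}$$

In particular, we may assume that $T_s\in\mathcal N$ for $0<|s|<\rho$.

(i) Fix $s^0\ne0$ and $\epsilon>0$. Consider the values of $t_0$ for which $t_0,\dots,t_k\in K$ and $|t_k|\le|s^k|^\epsilon$. By Lemma 4.1 and (4.4), they form a set of measure at most

$$2C_0\,2^{-\epsilon2^{\lfloor k/2\rfloor}}.$$

These bounds are summable in $k$, and an orbit which leaves $K$ satisfies $|t_k|\ge M$ from then on. By the Borel-Cantelli lemma, for almost every $x^0$ we have $|t_k|>|s^k|^\epsilon$ for all large $k$. This means that $|s^k|^{1+\epsilon}<|cx^k|$, and (4.3) gives

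$$|x^{k+1}|=O\big(|x^k|^{2/(1+\epsilon)}\big).$$

Let $\epsilon$ run through a sequence tending to zero, and apply Fubini's theorem.

(ii) By (4.3), it is enough to show that $\liminf|t_k|>0$. Suppose instead that $t_k\to0$ along a subsequence. By (4.5), $t_{k+m}\to P^m(0)$ along this subsequence, for each fixed $m$.

If the orbit of 0 escapes, then some $|t_k|$ exceeds $M$. All later terms have modulus at least $M$, which is a contradiction.

Otherwise, the attracting cycle has a compact neighborhood $V$ with $0\notin V$ and $P(V)\subset\operatorname{int}V$. For some $m$ we have $P^m(0)\in\operatorname{int}V$, so $t_k\in V$ for arbitrarily large $k$. By (4.5), $T_{s^k}(V)\subset V$ for all large $k$. Hence $t_k$ eventually stays in $V$, which is again a contradiction.

(iii) Since $c\in\mathcal R$, we have $-2<c<0$, and therefore $|c|<\beta<2$. Choose $a$ with $|c|<a<\beta$. Then $P$ maps $[-a,a]$ into its interior. For small $\rho$, so does every $T_s$ with $0<|s|<\rho$.

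Fix $s^0\ne0$ and a compact interval $J_0\subset[-a,a]$ of positive length. Put $J_{k+1}=T_{s^k}(J_k)$. We claim that

$$0\in J_k\quad\text{for infinitely many }k. \tag{4.6}$$

Lemma 4.1 gives $|J_0|\le C_0|J_l|^{\gamma_l}$, that is,

$$|J_l|\ge\big(|J_0|/C_0\big)^{2^{\lceil l/2\rceil}}. \tag{4.7}$$

Let $D_k=P(J_k)\setminus J_{k+1}$. By (4.5), the corresponding endpoints of the intervals $P(J_k)$ and $J_{k+1}$ differ by at most $C|s^k|$. Thus $|D_k|\le C2^{-2^k}$.

Call $t\in J_l$ *exceptional* if $P^j(t)\notin J_{l+j}$ for some $j\ge1$. For the least such $j$ we have $P^j(t)\in D_{l+j-1}$. Applying Lemma 4.1 to $P$ itself, we find that the exceptional points have measure at most

$$\sum_{j\ge1}C_0|D_{l+j-1}|^{\gamma_j}\le C\sum_{j\ge1}2^{-2^{\,l-1+\lfloor j/2\rfloor}}\le C\,2^{-2^{\,l-1}}.$$

By (4.7), this is less than $|J_l|$ for all large $l$. For such $l$, choose two points $t'<t''$ of $J_l$ which are not exceptional.

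By (D4), there is a least $j\ge0$ with $0\in P^j([t',t''])$. By the minimality of $j$, the map $P^j$ is monotone on $[t',t'']$. So 0 lies between $P^j(t')$ and $P^j(t'')$. Both points belong to the interval $J_{l+j}$, and hence so does 0. Since $l$ may be arbitrarily large, (4.6) follows.

For positive integers $m$ and $l$, define

$$O_{m,l}=\{(x^0,s^0)\in\Omega:\ |x^{k+m}|>l\,|x^k|\ \text{ for some }k\ge l\}.$$

This set is open. To see that it is dense, take any segment in $\Omega$ on which $s^0$ is constant. By (4.6), for arbitrarily large $k$ this segment contains a start with $t_k=0$. By (4.5), the corresponding values $t_{k+m}$ tend to $P^m(0)$. This limit is nonzero, because a cycle through 0 is not repelling. For large $k$, such a start has $x^k=0\ne x^{k+m}$, and so it lies in $O_{m,l}$.

Each set $\{x^k\ne0\}$ is also open in $\Omega$, and it is dense by Lemma 4.1 with $E=\{0\}$. By Baire's theorem, the intersection of these sets and all the $O_{m,l}$ is a dense $G_\delta$ subset of $\Omega$. It has the required properties. □

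EXAMPLE 4.1. Apply the Fischer-Burmeister method to

$$\min\ \frac{x^2}2+\frac{c\,x^3}6+\frac{x^4}4\qquad\text{subject to }x\le1,$$

where $|c|\le2$. The objective is strongly convex. By (D1) and Theorem 4.1, apart from countably many $c$, the primal convergence is Q-superlinear from all nearby starts if and only if $c\notin\mathcal R$. By (D2) and (D3), the set $\mathcal R$ of bad parameters is nowhere dense but has positive measure. For each $c\in\mathcal R$, the bad starts are residual in a sector but have measure zero.

Under the regularity conditions which hold in (3.1), this behavior cannot occur with affine data, in any dimension.

PROPOSITION 4.1. *Let $\phi=\phi_{FB}$, and let $F$, $g$ and $h$ be affine. Suppose that a Newton sequence converges to a KKT point which satisfies linear independence, partially positive definiteness and $I_0=\emptyset$. Then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

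*Proof.* Put $s_i=-u_i/b_i$ for $i\in B$ and $s_i=-b_i/u_i$ for $i\in I_1$. Since $g$ is affine and $\phi_{FB}$ is symmetric, (2.2) gives $s_i^{k+1}=S(s_i^k)$ for all $i$ and all large $k$. For such $k$, the point $z^k$ solves the linear system

$$L(z)=0,\quad h(x)=0,\quad u_i-s_i^kg_i(x)=0\ \ (i\in B),\quad s_i^ku_i-g_i(x)=0\ \ (i\in I_1).$$

At $s=0$ its matrix is $G(z^*)$, up to the order of the rows. This matrix is nonsingular by [19, Theorem 4.1]. Hence $x^k-x^*$ is a fixed analytic function of $s^k$ which vanishes at zero.

By (2.1) and Böttcher's theorem [17, Theorem 9.1], a real analytic change of variable near zero turns $S$ into $\tau\mapsto\tau^2$. So, for some $l$ and some $\tau\in[0,1)^p$,

$$x^k-x^*=\sum_{\nu\ne0}a_\nu(\tau^\nu)^{2^{k-l}}\qquad(k\ge l),$$

where the sum runs over multi-indices and converges absolutely. Only finitely many $\tau^\nu$ exceed any given positive number.

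Collect the terms with equal positive values of $\tau^\nu$. If all the collected coefficients vanish, then $x^k=x^*$ for $k\ge l$. Otherwise, let $\lambda$ be the largest value with a nonzero coefficient $A$. By dominated convergence, $x^k-x^*=(A+o(1))\lambda^{2^{k-l}}$, and the claim follows. □

## 5. A Step on the Multipliers

We recall the damped Newton method [19, Algorithm 1], with parameters $\sigma\in(0,1)$, $\eta>0$ and $\nu>2$. It stops if $H(z^k)=0$. Otherwise it solves $G(z^k)d^k=-H(z^k)$. If there is no solution, or if $\nabla\theta(z^k)^Td^k>-\eta\|d^k\|^\nu$, it takes $d^k=-\nabla\theta(z^k)$ instead. If $\theta(z^k+d^k)\le\sigma\theta(z^k)$, then $\bar z^k=z^k+d^k$. If not, $\bar z^k$ is found by an Armijo search along $d^k$.

With $z^{k+1}=\bar z^k$, every accumulation point is a stationary point of $\theta$ [19, Theorem 6.1]. Near the solution of (3.1), this method takes full Newton steps, as the proof below shows. It therefore inherits the examples of Sections 3 and 4. We consider two other rules for passing from $\bar z^k$ to $z^{k+1}$.

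**Rule A** (for any $\phi$). Let $\hat z^k=(\bar x^k,\max\{\bar u^k,0\},\bar v^k)$. If $\theta(\hat z^k)\le\sigma\theta(z^k)$, set $z^{k+1}=\hat z^k$. Otherwise set $z^{k+1}=\bar z^k$.

**Rule B** (for $\phi=\phi_Q$). Apply the additional step of [19, Section 7] to $\bar z^k$. This step changes each multiplier at most once, and no change increases $\theta$. A multiplier $v_j$ is replaced by its least squares value. A multiplier $u_i$ is changed only if it lies in $[-|g_i(\bar x^k)|,|g_i(\bar x^k)|]$, and it remains in that interval.

Keeping the multipliers nonnegative is a familiar device; see, for example, Kanzow and Qi [15]. Diffenderfer and Hager [5] obtain a primal rate for a different method by solving minimization problems in the multipliers. Rule A requires no subproblem.

THEOREM 5.1. *Let $\{z^k\}$ be an infinite sequence generated with Rule A and any regular pseudo-smooth NCP function, or with Rule B and $\phi_Q$. Suppose that it accumulates at a KKT point $z^*$ which satisfies linear independence and partially positive definiteness. Then $z^k\to z^*$ Q-superlinearly, and the primal convergence is Q-superlinear.*

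*Proof.* By [19, Theorem 3.1, Proposition 3.2 and Theorem 4.1], $G(z)$ and $G(z)^{-1}$ are bounded near $z^*$, and

$$H(z)=G(z)(z-z^*)+o(\|z-z^*\|).$$

Thus $\|H(z)\|$ and $\|z-z^*\|$ are of the same order. For $z^k$ near $z^*$, the Newton direction satisfies

$$\nabla\theta(z^k)^Td^k=-\|H(z^k)\|^2,\qquad \|d^k\|\le C\|H(z^k)\|,\qquad \|z^k+d^k-z^*\|=o(\|z^k-z^*\|).$$

Both tests are then passed, and $\bar z^k$ is the Newton point of $z^k$.

Under Rule A we have $\|\hat z^k-z^*\|\le\|\bar z^k-z^*\|$, because $u^*\ge0$. Hence $\hat z^k$ is accepted when $z^k$ is near $z^*$.

Under Rule B, the change in each $v_j$ is at most $\|H(\bar z^k)\|/\|\nabla h_j(\bar x^k)\|$, and $\nabla h_j(x^*)\ne0$. Moreover, $|a|\le|\phi_Q(a,b)|$ whenever $|a|\le|b|$. So a multiplier $u_i$ which is changed has modulus at most $\|H(\bar z^k)\|$ both before and after the change.

In both cases,

$$\|z^{k+1}-z^*\|\le C\|\bar z^k-z^*\|=o(\|z^k-z^*\|).$$

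Since $z^*$ is an accumulation point, the whole sequence converges to it Q-superlinearly, and $\bar z^k\to z^*$.

Let $k$ be large. Under Rule A, (2.5) gives $\bar u_B^k\le0$. Hence $u_B^{k+1}=0$, and (2.5) then gives $\bar u_B^{k+1}=0$. Under Rule B, $\bar u_B^k=0$ by (2.3), because $S$ vanishes on $[-1,1]$. Both rules keep $x^{k+1}=\bar x^k$, so (2.6) yields (1.3). □

*Remark 5.1.* Rule A preserves the global convergence property of the method. If $\hat z^k$ is accepted infinitely often, then $\theta(z^k)\to0$ and every accumulation point is a KKT point. Otherwise the iteration eventually coincides with [19, Algorithm 1].

## 6. Concluding Remarks

Regular pseudo-smooth NCP functions share one primal-dual convergence theory, but their primal Q-rates differ. Among the concave or semialgebraic ones, exactly the left-linear functions guarantee a Q-superlinear primal rate at primally regular limits. The linear piece of $\phi_Q$ thus gives it a convergence property which $\phi_{FB}$ lacks. An arbitrarily thin one-sided sector of linearity is enough. Under linear independence and partially positive definiteness, removing the negative parts of the multipliers has the same effect.

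The negative results concern Q-rates only, since the primal R-rate remains superlinear by Corollary 2.1. Without linear independence, convergence of the Newton sequence is an assumption of our positive results, as it is in [8]. Finally, Theorem 4.1(i) has been proved only for the one-variable problem (3.1). We do not know whether the Fischer-Burmeister method has a Q-superlinear primal rate from almost every nearby start for all regular problems with analytic data.
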